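\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtcolorbox{phenomenon}[1]{colback=black!3,colframe=black,title={\textsc{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Budget Neutrality in\\ Two-Stage Energy Markets with Prosumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A prosumer who owns balancing capacity can profit from under-reporting her day-ahead demand. \citet{KKTZ} seek a settlement, computed from the reports and total consumption, that removes this gain, leaves honest participants untaxed in expectation, and balances the budget. Their penalty obtains balance from an outside account. We show that when this account is small or absent, the three goals force large fluctuations in honest bills. Our model has $n$ participants with i.i.d.\ demands, unobserved ownership, a Gaussian forecast error of variance $\Theta(n)$, and a gain asymptotically linear in the under-report. As in their work, only under-reports are considered.

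For every atomless prior whose support is an interval $[0,\bar d]$, we bound from below the root mean square honest charge of every such settlement with a small gain. Budget-neutral settlements of degree at most two in the imbalance match the bound, up to constant factors in the charge and the gain. For uniform demands we also find sharp constants. With charges of size $n^{1/2+\theta}$, $0<\theta\le 1/2$, a neutral tax-free settlement can cut the largest gain to a fraction $(1+o(1))/(2\theta\ln n)$ of its original value, and no further. A gain of order $1/\sqrt n$ requires charges of order $n^{7/4}$. With an unrestricted account, charges of order $\sqrt n$ remove the gain entirely.
\end{abstract}

\section{Introduction}

Electricity is procured in two stages. On the day before delivery, each buyer states how much she expects to consume, and generation is scheduled to cover the total. At delivery, a balancing market buys whatever is missing at a uniform price. A buyer who also owns balancing capacity, a \emph{prosumer}, earns more when that price is high. She can push it up by stating less than she needs.

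\citet{KKTZ} argue that this incentive survives in large markets, while that of a pure consumer decays like $1/\sqrt n$. They propose a scoring-rule penalty that uses no individual meter readings, and they set it three objectives. The gain from under-reporting should be small. An honest participant should expect no charge, whatever her demand. The budget should balance.

Their solution leaves room for improvement in two places. First, the gain and the honest charge vanish together in a regime where individual demands approach the market average, so that little private information remains. Second, the budget is balanced by a \emph{neutrality account} that absorbs the penalties. As they note, European rules require any such balance to be passed on to network users.

The account matters for incentives. Charging everyone in proportion to the system imbalance deters under-reporting and costs honest participants nothing on average. But if the proceeds go back to the same participants, the charges cancel. A self-financed settlement must take from those who may have caused a shortage and give to those who cannot have caused it. The only evidence of innocence is a high report, since a participant who has bought nearly the largest possible demand has little left to hide. Such reports are rare and the imbalance is noisy, so large sums must be staked on weak evidence. We therefore ask:
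\begin{quote}\itshape
How much risk must honest participants bear if a settlement is to deter under-reporting, tax no honest type, and pay for itself?
\end{quote}

\subsection{Our Contributions}

Section~\ref{sec:model} fixes the model: i.i.d.\ demands, unobserved ownership, under-reports only, and a Gaussian forecast error with standard deviation $\sigma$, of order $\sqrt n$ in large markets. Section~\ref{sec:incentives} shows that when reserves scale with $\sigma$, the largest gain from hiding $\delta$ units is asymptotically $A\delta$ for a constant $A$. We study the case $A>0$. Section~\ref{sec:design} measures a settlement by its remaining \emph{gain} $\eps$, the \emph{spread} $T$ of expected charges across honest types, the \emph{swing} $B$ of the account, and the \emph{risk} $S$, which is the root mean square honest charge. Section~\ref{sec:rates} lists explicit rates.

\begin{enumerate}[label=(\arabic*)]
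\item \textbf{The least risk for every prior} (Theorem~\ref{thm:general}). For each atomless prior with support $[0,\bar d]$ we give an explicit function $\Lambda$. Every settlement with small $\eps+T$ and $B\le An\sigma/12$ has risk at least $\frac19A\Lambda(4(\eps+T)/A)$. A settlement with $T=B=0$ attains risk $3A\Lambda(\eps/A)$. The result holds for every $n\ge2$ and $\sigma\ge2\bar d$, with $A$ a lower bound on the gain per hidden unit in the first claim and an upper bound in the second.

\item \textbf{A constant barrier} (Corollary~\ref{cor:barrier}). Suppose the harmonic mean of $\bar d-d_i$ is positive. At every risk level $\sqrt n\ll S\ll n$, the best gain with $T=B=0$ converges to $A$ times this harmonic mean. If demand has no ceiling, no finite risk makes the gain vanish with $T=B=0$.

\item \textbf{The frontier for uniform demands} (Theorem~\ref{thm:uniform}). For demands uniform on $[0,1]$ and $S\gg\sigma$, there is a sharp threshold at $T+B/(n\sigma)=A$. Above it, the gain can be removed. At any fixed distance below it, the best gain has order
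\[
\frac{1}{\ln(S/\sigma)+(S/\sigma^2)^{2/3}}.
\]
We find the exact constant when the first term of the denominator dominates and, for $T=0$, when the second does. Uniform demands are the case simulated by \citet{KKTZ}.
\end{enumerate}

\subsection{Related Work}

We discuss three lines of work: imbalance settlement, incentives in teams, and elicitation from interested parties.

\paragraph*{Imbalance Settlement.}
The market, the information constraint and the three objectives come from \citet{KKTZ}. Their Theorem~3 and Proposition~5 give upper bounds for one family of penalties. They prove no lower bound over settlements, and do not study the variance of charges or the size of the account. \citet{SMR} design a two-stage mechanism for reporting uncertain production. \citet{EK} study budget balance of imbalance cost allocations when forecasts are made centrally and cannot be misreported.

\paragraph*{Incentives in Teams.}
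That group penalties need an outside party to break the budget is due to \citet{Holmstrom}, and \citet{Segerson} applies such penalties to a noisy aggregate. The idea of paying fines to a member who cannot have deviated appears in \citet{LegrosMatthews}. \citet{LegrosMatsushima} and \citet{RahmanObara} relate the existence of balanced transfers to whether deviations can be attributed to individuals. Our lower bound is a quantitative form of this principle. Our way of balancing transfers is that of \citet{Arrow} and \citet{AGV}.

Bounding a change of mean through a variance and a likelihood ratio goes back to \citet{Barankin} and \citet{ChapmanRobbins}. \citet{SW} use this device to bound incentives in repeated games. Applied to one participant at a time, it cannot force a risk above order $\sqrt n$ here, because that risk suffices with an outside account. We obtain larger bounds by choosing deviations that depend on the report and whose first-order effects cancel across participants. We are not aware of earlier tight bounds on the risk of balanced transfers in this setting.

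\paragraph*{Elicitation from Interested Parties.}
\citet{Boutilier} uses strongly convex scoring rules to limit misreports by an expert with a stake in the decision. \citet{WYP} prove lower bounds on manipulation in terms of the payment budget, and match them up to logarithmic factors for a family of decision rules. In both papers a principal funds the payments. Our bounds come from the absence of such funding.

\section{Institutional Background and Model}\label{sec:model}

We keep the allocation and pricing rules of \citet{KKTZ} and fix one delivery hour. The law of the forecast error, the scaling of reserves and the pricing of surpluses are our specification.

\subsection{Key Actors and Terms}

\begin{description}
\item[Participants.] There are $n\ge2$ buyers. Buyer $i$ privately knows her demand $d_i$. Demands are independent draws from a known atomless prior $P$ with support $\mathcal D=[0,\bar d]$. Only Lemma~\ref{lem:plan} and Corollary~\ref{cor:barrier}(ii) also allow $\mathcal D=[0,\infty)$.
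\item[Total consumption.] It equals $D=\sum_i d_i+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of the demands. In \emph{large markets}, $n\to\infty$ with $P$ fixed and $\sigma^2=\Theta(n)$.
\item[Balancing units.] There are $J+1$ units with costs $\bar c_1<\dots<\bar c_{J+1}$. The first $j\le J$ have total capacity $\sigma z_j$, where $0=z_0<z_1<\dots<z_J$. The last unit is unlimited.
\item[Portfolios.] Buyer $i$ privately holds shares $\alpha_i$ in the first $J$ units. They belong to a known set $\mathcal A\subseteq[0,1]^J$ that contains $0$.
\end{description}

\subsection{From Reports to Payoffs}

Each buyer reports $r_i\in[0,d_i]$. All reports are scheduled at the day-ahead price $c$, the cost of a unit that is marginal for every feasible total. The imbalance is $\rho=D-\sum_i r_i$. With $\Delta_j=\bar c_{j+1}-\bar c_j$, the real-time price is
\[
p(\rho)=\bar c_1+\sum_{j=1}^J\Delta_j\one\{\rho>\sigma z_j\}.
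\]
No unit is dispatched when $\rho\le0$. A buyer with valuation $v_i$ has utility
\[
v_id_i-cr_i-p(\rho)(d_i-r_i)+\sum_{l=1}^J\alpha_{il}\,\sigma(z_l-z_{l-1})\big(p(\rho)-\bar c_l\big)^+ .
\]

\section{Incentives}\label{sec:incentives}

Suppose all other buyers are truthful. Let $G(d,\delta;\alpha)$ be the expected gain of a buyer with demand $d$ and portfolio $\alpha$ who reports $d-\delta$ in place of $d$. Put $g(d,\delta)=\sup_{\alpha\in\mathcal A}G(d,\delta;\alpha)$. Prices and portfolios enter our results only through $g$.

\begin{definition}[Slope]
A market has \emph{lower slope} $A$ if $g(d,\delta)\ge A\delta$ for all $0\le\delta\le d\le\bar d$, and \emph{upper slope} $A$ if $g(d,\delta)\le A\delta$ on that range. Large markets have \emph{limiting slope} $A$ if they have lower slopes $A_n^-\to A$ and upper slopes $A_n^+\to A$.
\end{definition}

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $\gamma_j(\alpha)=\sum_{l\le j}\alpha_l(z_l-z_{l-1})$.

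\begin{proposition}[The gain is asymptotically linear]\label{prop:slope}
Fix the costs, the $z_j$ and $\mathcal A$. Large markets have limiting slope
\[
A=\sup_{\alpha\in\mathcal A}\sum_j\Delta_j\gamma_j(\alpha)\varphi(z_j)-\big(\E\,p(\xi)-c\big).
\]
\end{proposition}

\begin{proof}
The portfolio earns $\sum_j\Delta_j\sigma\gamma_j\one\{\rho>\sigma z_j\}$, and the under-report makes $\rho=\xi+\delta$. Hence
\[
G=\sum_j\Delta_j\sigma\gamma_j\big[\bar\Phi(z_j-\delta/\sigma)-\bar\Phi(z_j)\big]
-\delta\Big[\bar c_1-c+\sum_j\Delta_j\bar\Phi(z_j-\delta/\sigma)\Big].
\]
We have $|\varphi|,|\varphi'|\le1$ and $\gamma_j\le z_j$. So $G$ differs from its linearization at $\delta=0$ by at most $(\delta^2/\sigma)\sum_j\Delta_j(1+z_j)$. This is $O(\delta/\sigma)$, uniformly in $\alpha$ and $\delta\le\bar d$.
\end{proof}

For example, take $J=1$, $z_1=1$, $\mathcal A=[0,1]$, $c=80$ and $(\bar c_1,\bar c_2)=(60,200)$ in \$/MWh. The expected real-time price is about $82.2$, so a pure consumer loses by under-reporting. The owner of the cheap unit gains $A\approx31.7$ dollars per hidden MWh in the limit.

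\section{Mechanism Design}\label{sec:design}

\subsection{Information Constraints}

A \emph{settlement} adds a charge $\Pi_i(r_1,\dots,r_n,\rho)$, possibly negative, to the bill of each buyer $i$. The operator thus uses the reports and total consumption, as in \citet[Section~4.1]{KKTZ}. Public history is treated as fixed. Their contrastive payment has this form, with or without a refund of its revenue. Independent randomization can be averaged out without increasing any quantity defined below.

The $\Pi_i$ are arbitrary Borel functions such that $\Pi_i(r,d_{-i},\xi)$ is square integrable for each own report $r$. They need not be symmetric. Define
\[
\pi_i(r,\delta)=\E\,\Pi_i(r,d_{-i},\xi+\delta),\qquad h_i(d)=\pi_i(d,0).
\]
The first is the expected charge of a buyer who has demand $r+\delta$ and reports $r$. The second is the expected charge of an honest buyer.

\subsection{Objectives}

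\begin{definition}\label{def:settlement}
For finite $\eps,T,B,S\ge0$, an \emph{$(\eps,T,B,S)$-settlement} satisfies the following.
\begin{description}[nosep]
\item[Gain.] For all $i$ and all $r,\delta\ge0$ with $r+\delta\in\mathcal D$,
\begin{equation}\label{eq:IC}
\pi_i(r,\delta)-h_i(r+\delta)\ \ge\ g(r+\delta,\delta)-\eps .
\end{equation}
\item[Spread.] $|h_i(d)-h_i(d')|\le T$ for all $i$ and $d,d'\in\mathcal D$.
\item[Swing.] $\E\big(\sum_i\Pi_i\big)^2\le B^2$ under truthful reports.
\item[Risk.] $\frac1n\sum_i\E\,\Pi_i^2\le S^2$ under truthful reports.
\end{description}
Let $\eps^\star(T,B,S)$ be the infimum of the $\eps$ for which such a settlement exists.
\end{definition}

Condition \eqref{eq:IC} is $\eps$-Bayesian incentive compatibility for every portfolio in $\mathcal A$. A settlement is \emph{tax-free} if every $h_i\equiv0$, and \emph{neutral} if $\sum_i\Pi_i\equiv0$. These imply $T=0$ and $B=0$, respectively. The spread counts expected rebates as well as expected charges. A cap on all $|\Pi_i|$ is also a bound on $S$, so our lower bounds apply to caps too.

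As a benchmark, consider a market with upper slope $A$. The group penalty $\Pi_i=A\rho$, of the kind used by \citet{Holmstrom} and \citet{Segerson}, is a tax-free $(0,0,An\sigma,A\sigma)$-settlement. Its account swings by order $n^{3/2}$, while the turnover of the whole market has order $n$.

\subsection{Deviation Plans and Rebates}

All our lower bounds follow from Lemma~\ref{lem:plan}, and all our constructions use Lemma~\ref{lem:rebate}. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and $|\nu|$ for the mass of a nonnegative measure. For $s>0$ put
\[
k_s(\xi)=\frac{\exp\big(s\xi/\sigma^2-s^2/(2\sigma^2)\big)-1}{s}.
\]
The exponential is the likelihood ratio of $\xi+s$ to $\xi$. Therefore
\begin{equation}\label{eq:quotient}
\frac{\pi_i(r,s)-h_i(r)}{s}=\E\big[\Pi_i(r,d_{-i},\xi)\,k_s(\xi)\big].
\end{equation}

\begin{lemma}\label{lem:kernel}
For $0<s\le t$,
\[
\|k_t\|\le \frac{e^{t^2/\sigma^2}}{\sigma},\qquad
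\|k_t-k_s\|\le e^{t^2/\sigma^2}\,\frac{t-s}{\sqrt2\,\sigma^2}.
\]
\end{lemma}

\begin{proof}
We have $\E[k_sk_t]=(e^{st/\sigma^2}-1)/(st)=\sum_{j\ge1}(st)^{j-1}/(j!\,\sigma^{2j})$. Setting $s=t$ gives the first bound. For the second,
\[
\|k_t-k_s\|^2=\sum_{j\ge2}\frac{(t^{j-1}-s^{j-1})^2}{j!\,\sigma^{2j}}
\le\frac{(t-s)^2}{\sigma^4}\sum_{j\ge2}\frac{(j-1)^2}{j!}\Big(\frac{t^2}{\sigma^2}\Big)^{j-2}.
\]
Since $(j-1)^2/j!\le2^{j-3}/(j-2)!$, the last sum is at most $\frac12e^{2t^2/\sigma^2}$.
\end{proof}

A \emph{deviation plan} is a Borel function $s:\mathcal D\to[0,t]$ with $r+s(r)\in\mathcal D$ for all $r$. It assigns to each report $r$ a type $r+s(r)$ who might have made it. Reports with $s(r)=0$ are left out. Let $\nu(dr)=\one\{s(r)>0\}P(dr)/s(r)$, and let $\nu'$ be the image of $\nu$ under $r\mapsto r+s(r)$.

\begin{lemma}[Deviation plan inequality]\label{lem:plan}
Let $s$ be a deviation plan with $|\nu|<\infty$, and let $q=P(s=0)$. Suppose $g(r+s(r),s(r))\ge As(r)$ for all $r$. Then every $(\eps,T,B,S)$-settlement satisfies
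\[
A(1-q)\le\eps|\nu|+T\,|(\nu'-\nu)^+|
+e^{t^2/\sigma^2}\left[\frac{B}{n\sigma}+\frac{S\sqrt q}{\sigma}
+\frac{S}{\sqrt2\,\sigma^2}\Big(\int_{s>0}(t-s)^2\,dP\Big)^{1/2}\right].
\]
Moreover, $|(\nu'-\nu)^+|\le|\nu|$.
\end{lemma}

\begin{proof}
\emph{Step 1: Add up the constraints of one buyer.} Let $Z_i=k_{s(d_i)}(\xi)$ if $s(d_i)>0$, and $Z_i=0$ otherwise. By \eqref{eq:IC},
\[
\pi_i(r,s(r))-h_i(r)\ge As(r)-\eps+h_i(r+s(r))-h_i(r).
\]
Integrate against $\nu$ and use \eqref{eq:quotient}. Fubini's theorem applies because $\Pi_i,Z_i\in L^2$ and $h_i$ is bounded. With $\Pi_i$ evaluated at truthful reports, we get
\[
\E[\Pi_iZ_i]\ge A(1-q)-\eps|\nu|+\int h_i\,d(\nu'-\nu).
\]
The measures $\nu$ and $\nu'$ have equal mass, so $|(\nu'-\nu)^+|\le|\nu|$. Since $h_i$ varies by at most $T$, the last integral is at least $-T|(\nu'-\nu)^+|$.

\emph{Step 2: Remove the part common to all buyers.} The variable $k_t(\xi)$ does not depend on $i$. By the Cauchy--Schwarz inequality,
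\[
\frac1n\sum_i\E[\Pi_iZ_i]
=\frac1n\E\Big[k_t\sum_i\Pi_i\Big]+\frac1n\sum_i\E\big[\Pi_i(Z_i-k_t)\big]
\le\frac Bn\|k_t\|+S\,\|Z_1-k_t\|.
\]
Finally, $\|Z_1-k_t\|^2=q\|k_t\|^2+\int_{s>0}\|k_{s(r)}-k_t\|^2P(dr)$. Apply Lemma~\ref{lem:kernel} and subadditivity of the square root.
\end{proof}

We call $x=\bar d-r$ the \emph{headroom} of the report $r$. It is the most that a buyer with this report can be hiding. Expectations of functions of $x$ are taken with $r\sim P$.

\begin{lemma}[Leave-one-out rebates]\label{lem:rebate}
Let $\beta\ge0$, and let $f_0,f_1,f_2$ be bounded Borel functions of the headroom, each with mean zero. Put
\[
\psi(r,\rho)=f_0(x)+f_1(x)\rho+f_2(x)(\rho^2-\sigma^2),\qquad
\Pi_i=\beta\rho+\psi(r_i,\rho)-\frac1{n-1}\sum_{j\ne i}\psi(r_j,\rho).
\]
Then $\sum_i\Pi_i=n\beta\rho$ and $h_i(d)=f_0(\bar d-d)$. Under truthful reports,
\begin{equation}\label{eq:risk}
\E\,\Pi_i^2=\beta^2\sigma^2+\frac n{n-1}\big(\E f_0^2+\sigma^2\E f_1^2+2\sigma^4\E f_2^2\big).
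\end{equation}
In a market with upper slope $A$, condition \eqref{eq:IC} holds if, for all $0\le\delta\le x\le\bar d$,
\begin{equation}\label{eq:suff}
f_0(x)-f_0(x-\delta)+f_1(x)\delta+f_2(x)\delta^2\ \ge\ (A-\beta)\delta-\eps .
\end{equation}
\end{lemma}

\begin{proof}
The $\psi$ terms cancel in the sum over $i$. The other buyers' demands are independent of $\xi$, so the rebate has mean zero whatever buyer $i$ reports. Thus
\[
\pi_i(r,\delta)=f_0(x)+(\beta+f_1(x))\delta+f_2(x)\delta^2 ,
\]
which gives the claims about $h_i$ and \eqref{eq:IC}. Given $\xi$, the variables $\psi(d_j,\xi)$ are i.i.d.\ with mean zero. Also $1$, $\xi$ and $\xi^2-\sigma^2$ are orthogonal, with squared norms $1$, $\sigma^2$ and $2\sigma^4$. This gives \eqref{eq:risk}.
\end{proof}

\subsection{The Least Risk for Every Prior}

Let $F(b)=\Pr(x\le b)$. For $b>0$ define
\begin{gather*}
y(b)=\min\Big\{y\ge0:\ \E\big[\one\{x>y\}/x\big]\le 1/b\Big\},\qquad q(b)=F(y(b)),\\
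\Lambda(b)=\min\left\{\frac{\sigma}{\sqrt{q(b)}},\ \frac{\sigma^2}{b\sqrt{F(b)}}\right\},
\end{gather*}
with $\sigma/0=\infty$. As $P$ is atomless, the expectation is continuous in $y>0$ and increases to $\E[1/x]$ as $y\downarrow0$. So $y(b)$ exists and is at most $b$. If $y(b)>0$, its defining inequality is an equality.

\begin{theorem}[The least risk]\label{thm:general}
Let $n\ge2$, $\sigma\ge2\bar d$ and $A,\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose the market has lower slope $A$. Let $b=4(\eps+T)/A$, and assume $F(b)\le1/8$ and $B\le An\sigma/12$. Then every $(\eps,T,B,S)$-settlement has
\[
S\ge\tfrac19\,A\,\Lambda(b).
\]
\item Suppose the market has upper slope $A$, and $\eps\le A\bar d$. Then there is a neutral tax-free settlement with gain at most $\eps$ and risk at most $3A\Lambda(\eps/A)$. Its charges are polynomials of degree at most two in $\rho$.
\end{enumerate}
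\end{theorem}

\begin{phenomenon}{Two ways to finance deterrence}
The two entries of $\Lambda$ correspond to two settlements. In the first, most buyers pay in proportion to the imbalance, and buyers with very little headroom take the other side. In the second, most buyers pay for the squared imbalance, and the other side is taken by all buyers who cannot hide more than $\eps/A$. The first concentrates the risk on rare reports. The second shares it more widely but uses a noisier statistic. Up to constant factors in risk and gain, no settlement beats the better of the two.
\end{phenomenon}

\begin{proof}
\emph{Step 1: The lower bound.} Take $t=b$. Let $s=\min\{x,b\}$ if $x>y(b)$, and $s=0$ otherwise. Then $q=q(b)\le F(b)\le1/8$, and
\[
|\nu|\le\E\big[\one\{x>y(b)\}/x\big]+\frac1b\le\frac2b,\qquad
\int_{s>0}(t-s)^2dP\le b^2F(b).
\]
In particular $(\eps+T)|\nu|\le A/2$. Since $F(b)<1$, we have $b<\bar d\le\sigma/2$, so $e^{t^2/\sigma^2}<1.29$. Lemma~\ref{lem:plan} gives
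\[
\frac{7A}8\le\frac A2+\frac{1.29A}{12}+1.29\Big(1+\frac1{\sqrt2}\Big)\frac{S}{\Lambda(b)} .
\]
Hence $A/4\le2.21\,S/\Lambda(b)$, which proves (a).

For (b), put $b=\eps/A$. We apply Lemma~\ref{lem:rebate} twice, with $\beta=0$ and $f_0=0$.

\emph{Step 2: The linear settlement.} Suppose $q=q(b)>0$. Then $y=y(b)>0$ and $\E[\one\{x>y\}\,\eps/x]=A$. Let $m_0(x)=\min\{\eps/x,A/q\}$. If $A/q\ge\eps/y$, then $m_0=\eps/x$ on $\{x>y\}$. Otherwise $m_0=A/q$ on $\{x\le y\}$. In both cases $\E m_0\ge A$.

Set $m=Am_0/\E m_0$, $f_1=A-m$ and $f_2=0$. Then $\E f_1=0$, and \eqref{eq:suff} holds because $m(x)\delta\le\eps$ for $\delta\le x$. Also $\E f_1^2\le\E m^2\le(A/q)\E m=A^2/q$. By \eqref{eq:risk}, the risk is at most $\sqrt2A\sigma/\sqrt q$.

\emph{Step 3: The quadratic settlement.} Let $\chi(x)=1-\one\{x\le b\}/F(b)$, so that $\E\chi=0$ and $\E\chi^2\le1/F(b)$. Set $f_1=-A\chi$ and $f_2=A\chi/b$. The left side of \eqref{eq:suff} is $\chi(x)(A/b)\delta(\delta-b)$.

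If $x>b$, it exceeds $A\delta-\eps$ by $(A/b)(\delta-b)^2\ge0$. If $x\le b$, then $\chi(x)\le0$ and $\delta\le b$, so it is nonnegative, while $A\delta-\eps\le0$. By \eqref{eq:risk} and $b\le\sigma$, the risk is at most $\sqrt6A\sigma^2/(b\sqrt{F(b)})$. The better of the two settlements proves (b).
\end{proof}

\begin{remark}
Every settlement has swing at most $nS$, and $\Lambda(b)\ge\sigma$ for $b\le\bar d$. So in large markets with a positive limiting slope, any settlement with risk $o(\sqrt n)$ leaves $\eps+T$ bounded away from zero, even with an outside account. At that risk, the joint vanishing in \citet[Section~4.3.2]{KKTZ} cannot extend from their regime $D/n\to d_i$ to a fixed prior.
\end{remark}

For many priors, the gain stays constant up to much larger risks.

\begin{corollary}[A constant barrier]\label{cor:barrier}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Consider large markets with limiting slope $A>0$ and $\E[1/x]<\infty$. Let $B=o(n\sigma)$ and $S=o(\sigma^2)$. Every sequence of $(\eps,T,B,S)$-settlements has $\liminf(\eps+T)\ge A/\E[1/x]$. If also $S/\sigma\to\infty$, then
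\[
\eps^\star(0,B,S)\to\frac{A}{\E[1/x]}.
\]
\item Let $\mathcal D=[0,\infty)$. Suppose that $g(d,t)\ge At$ for some $t>0$ and all $d\ge t$. Then every $(\eps,T,0,S)$-settlement has $\eps+T\ge At$, however large $S$ is.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), Lemma~\ref{lem:plan} with $s=x$ and $t=\bar d$ gives $A_n^-\le(\eps+T)\E[1/x]+o(1)$. Conversely, fix $\eps>A/\E[1/x]$. For a large constant $M$, the function $m_0=\min\{\eps/x,M\}$ has mean above $A$, and hence above $A_n^+$ for large $n$. Rescale it to mean $A_n^+$, as in Step~2 above. This gives a neutral tax-free settlement with gain at most $\eps$ and risk at most $\sqrt2M\sigma\le S$. For (ii), apply Lemma~\ref{lem:plan} with $s\equiv t$.
\end{proof}

\subsection{The Frontier for Uniform Demands}

For the uniform prior, $\E[1/x]$ diverges logarithmically, so the barrier gives way slowly. Here we can also treat a constant spread and a large account. We choose units with $\bar d=1$, so that $A$ is the limiting largest gain without any settlement. For $0\le T<a$ let
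\[
\Psi(a,T)=\sup_{0\le u<1}\big[au+T\ln(1-u)\big]=a-T-T\ln\frac aT>0,
\]
where $\Psi(a,0)=a$.

\begin{theorem}[The uniform frontier]\label{thm:uniform}
Consider large markets with demands uniform on $[0,1]$ and limiting slope $A>0$. Fix $T\ge0$ and $\beta\in[0,A)$. Let $B=\beta n\sigma$ and $a=A-\beta$. Suppose $S/\sigma\to\infty$, and put
\[
L=2\ln(S/\sigma),\qquad K=(S/\sigma^2)^{2/3},\qquad \eps^\star=\eps^\star(T,B,S).
\]
\begin{enumerate}[label=(\roman*)]
\item If $T>a$, then $\eps^\star=0$ for all large $n$.
\item If $T<a$, then $\eps^\star=\Theta\big(1/(L+K)\big)$.
\item If $T<a$ and $K=o(L)$, then $L\eps^\star\to\Psi(a,T)$.
\item If $T=0$ and $L=o(K)$, then $K\eps^\star\to(648\,a^5/3125)^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{phenomenon}{A logarithmic barrier}
Deterrence can be financed by the account or by rebates to honest buyers with high demand. If $\beta+T$ exceeds the whole gain $A$, these two sources suffice. If they fall short by any fixed amount, they change only the constants. The best gain then has order $1/\ln n$ at every risk level $n^{1/2+\theta}$ with $0<\theta\le1/2$. At the top of this range, one honest bill already fluctuates as much as the turnover of the whole market. A gain of order $1/\sqrt n$ takes risk of order $n^{7/4}$.
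\end{phenomenon}

\begin{proof}
\emph{Step 1: A family of plans.} Let $0<y\le b\le1$ and $0<u<1$. Take $t=ub$. Let $s=u\min\{x,b\}$ for $x>y$, and $s=0$ otherwise. In the headroom coordinate, $\nu$ has density $w(x)=1/(u\min\{x,b\})$ on $(y,1]$. Thus
\[
q=y,\qquad |\nu|\le\frac1u\Big(\ln\frac1y+\frac1b\Big),\qquad \int_{s>0}(t-s)^2dP\le\frac{b^3}3 .
\]
The measure $\nu'$ is the image of $\nu$ under $x\mapsto x-s$. It has density $1/(ux)$ on $((1-u)y,(1-u)b]$ and density $1/(ub)$ on $((1-u)b,1-ub]$. Both densities are at most $w$. So $\nu'-\nu$ can be positive only on $((1-u)y,y]$, and
\[
|(\nu'-\nu)^+|\le\int_{(1-u)y}^{y}\frac{dx}{ux}=\frac1u\ln\frac1{1-u}=:\lambda(u).
\]
This bound does not grow with $|\nu|$, which is why a constant spread can be handled.

Choose $y=e^{-L}/L^2$. Then $S\sqrt y/\sigma=1/L\to0$ and $\ln(1/y)=(1+o(1))L$. Lemma~\ref{lem:plan} now gives, for every $b\in[y,1]$,
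\begin{equation}\label{eq:master}
a-o(1)\ \le\ \frac{\eps^\star}{u}\Big((1+o(1))L+\frac1b\Big)+T\lambda(u)+(1+o(1))\frac{(Kb)^{3/2}}{\sqrt6}.
\end{equation}
The $o(1)$ terms do not depend on $u$ or $b$. If $T=0$, we may also take $u=1$ and omit the term in $T$. For large $n$ we have $K\le e^{L/3}$, so $y(L+K)\to0$. Every $b$ chosen below therefore lies in $[y,1]$ for large $n$.

\emph{Step 2: The lower bounds.} For (ii), note that $\lambda(u)\to1$ as $u\downarrow0$. Fix $u$ and $\kappa>0$ with $T\lambda(u)+\kappa^{3/2}/\sqrt6<a$. Taking $b=\kappa/(L+K)$ in \eqref{eq:master} gives $\eps^\star=\Omega(1/(L+K))$.

For (iii), take $b=\min\{1,(KL)^{-1/2}\}$. Then $1/b=o(L)$ and $Kb\to0$. Hence $\liminf L\eps^\star\ge au+T\ln(1-u)$ for every $u\in(0,1)$, and so $\liminf L\eps^\star\ge\Psi(a,T)$.

For (iv), take $u=1$ and $b=\kappa/K$. This gives $\liminf K\eps^\star\ge\kappa(a-\kappa^{3/2}/\sqrt6)$. At $\kappa^3=24a^2/25$, the right side equals $3a\kappa/5=(648a^5/3125)^{1/3}$.

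\smallskip
For the upper bounds we use Lemma~\ref{lem:rebate} with the given $\beta$, so the swing is exactly $B$. Write $a_n=A_n^+-\beta$, which tends to $a$.

\emph{Step 3: Above the threshold.} Take $f_0(x)=a_n(x-1/2)$ and $f_1=f_2=0$. Then \eqref{eq:suff} holds with $\eps=0$. The spread is $a_n$ and the risk is $O(\sigma)$. This proves (i).

\emph{Step 4: The logarithmic upper bound.} Let $T<a$ and fix $a'>a$. Put $C=ea'/T$ if $T>0$, and $C=1$ if $T=0$. Let $y_0=e^{-L}$, $L'=L+\ln C$ and $\eps=\Psi(a',T)/L'$. Define
\[
H(x)=\frac T{L'}\ln\max\Big\{\frac{Cx}{y_0},1\Big\},\qquad
m_0(x)=\frac{a'}{L'x}\,\one\{x\ge y_0\}.
\]
The function $H$ is nondecreasing, with $H(0)=0$ and $H(1)=T$. We claim that
\begin{equation}\label{eq:claim}
m_0(x)\delta\le\eps+H(x)-H(x-\delta)\qquad(0\le\delta\le x\le1).
\end{equation}
This is immediate if $x<y_0$ or $T=0$. Otherwise write $\delta=ux$, so that the left side is $a'u/L'$. If $x-\delta\ge y_0/C$, then $H(x)-H(x-\delta)=-(T/L')\ln(1-u)$, and \eqref{eq:claim} follows from the definition of $\Psi$. If $x-\delta<y_0/C$, then
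\[
H(x)-H(x-\delta)=H(x)\ge\frac{T\ln C}{L'}=\frac{a'}{L'}-\eps,
\]
and \eqref{eq:claim} follows again.

For large $n$ we have $\E m_0=a'L/L'\ge a_n>0$. Set $m=a_nm_0/\E m_0\le m_0$, and take $f_0=H-\E H$, $f_1=a_n-m$ and $f_2=0$. Then \eqref{eq:claim} implies \eqref{eq:suff}, and the spread is $T$. Moreover,
\[
\sigma^2\E f_1^2\le\sigma^2\E m_0^2\le\frac{\sigma^2a'^2}{L'^2y_0}=\frac{a'^2S^2}{L'^2}.
\]
By \eqref{eq:risk}, the risk is $o(S)$. Letting $a'\downarrow a$ gives $\limsup L\eps^\star\le\Psi(a,T)$, with no condition on $K$. This completes (iii).

\emph{Step 5: The polynomial upper bound.} Suppose $K\to\infty$. Fix $\kappa$ with $\kappa^3>648a^5/3125$, and put
\[
\eps=\frac\kappa K,\qquad b=\frac{5\eps}{3a_n+5\eps},\qquad \omega=\frac{2(1-b)\eps}{b^3}.
\]
Take $f_0=0$ and
\[
\big(f_1(x),f_2(x)\big)=
\begin{cases}
\big(a_n-2\eps/b,\ \ \eps/b^2\big), & x>b,\\[2pt]
\big(a_n+\omega x(1-x/b),\ \ -\omega(1-x/b)\big), & x\le b.
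\end{cases}
\]
Both functions have mean zero:
\[
\E f_2=\frac{(1-b)\eps}{b^2}-\frac{\omega b}2=0,\qquad
\E f_1=a_n-\frac{2(1-b)\eps}b+\frac{\omega b^2}6=a_n-\frac{5(1-b)\eps}{3b}=0 .
\]
For $x>b$, the left side of \eqref{eq:suff} exceeds the right side by $\eps(1-\delta/b)^2\ge0$. For $x\le b$, it does so by $\eps+\omega(1-x/b)\delta(x-\delta)\ge0$.

As $\eps\to0$ we have $b\sim5\eps/(3a)$. Hence $\E f_1^2=O(1/\eps)$ and
\[
2\,\E f_2^2=\frac{2(1-b)\eps^2}{b^4}+\frac{2\omega^2b}3\sim\frac{8\eps^2}{3b^5}\sim\frac{648\,a^5}{3125\,\eps^3}.
\]
Since $S^2=\sigma^4K^3$, formula \eqref{eq:risk} gives
\[
\E\,\Pi_i^2=\Big(\frac{648\,a^5}{3125\,\kappa^3}+o(1)\Big)S^2\le S^2
\]
for large $n$. The settlement is tax-free. So $\limsup K\eps^\star\le(648a^5/3125)^{1/3}$ for every $T\ge0$, which completes (iv).

Finally, use Step~4 for those $n$ with $K\le L$ and Step~5 for those with $K>L$. This gives $\eps^\star=O(1/(L+K))$ and completes (ii).
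\end{proof}

\subsection{Information About Ownership}

\begin{remark}[Declared ownership]
Asking buyers to declare their portfolios, without verification, improves the gain by at most a factor of two. Suppose that honest reporting and declaration is $\eps$-optimal whenever at most one buyer owns assets. Let $\pi_i$ and $h_i$ describe the settlement used when nobody declares assets. Let $h_i^\alpha$ be the expected charge for a truthful demand report when $i$ alone declares $\alpha$. An owner can hide her assets, and a consumer can pose as an owner. So
\[
G(r+\delta,\delta;\alpha)-\pi_i(r,\delta)+h_i^\alpha(r+\delta)\le\eps,\qquad
h_i(r+\delta)-h_i^\alpha(r+\delta)\le\eps .
\]
Adding these gives \eqref{eq:IC} with $2\eps$. Our lower bounds therefore apply, with $2\eps$, to the charges paid in a market that contains no prosumer at all.
\end{remark}

\begin{remark}[Known ownership]
\citet{KKTZ} allow the penalty strength to depend on the portfolio. Suppose portfolios are known and buyer $i$ has lower slope $A_i$. The proof of Lemma~\ref{lem:plan} averages over buyers, so our lower bounds hold with $A=\frac1n\sum_iA_i$ whenever this average is positive. If few buyers are owners, the average can be negative, and the bounds then say nothing.
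\end{remark}

\section{Explicit Rates}\label{sec:rates}

Let $\bar d=1$ and $F(b)=b^\eta$ with $\eta>0$. Larger $\eta$ makes demands near the ceiling rarer, and $\eta=1$ is the uniform prior. Direct integration gives
\[
q(b)=
\begin{cases}
\big(1+\frac{1-\eta}{\eta b}\big)^{-\eta/(1-\eta)}, & \eta<1,\\[2pt]
e^{-1/b}, & \eta=1,\\[2pt]
0, & \eta>1\text{ and }b\le1-1/\eta .
\end{cases}
\]
For $\eta>1$ we also have $\E[1/x]=\eta/(\eta-1)$. Substituting into Theorems~\ref{thm:general} and~\ref{thm:uniform} and Corollary~\ref{cor:barrier} yields Table~\ref{tab:rates}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Prior & Best gain at risk $n^{1/2+\theta}$, $0<\theta<\frac12$ & Least risk for gain $n^{-1/2}$\\
\midrule
$\eta<1$ & $\Theta\big(n^{-2\theta(1-\eta)/\eta}\big)$ & $\Theta\big(n^{\min\{(2-\eta)/(4-4\eta),\,(6+\eta)/4\}}\big)$\\
$\eta=1$ & $(1+o(1))\,A/(2\theta\ln n)$ & $\Theta\big(n^{7/4}\big)$\\
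$\eta>1$ & $(1+o(1))\,A(1-1/\eta)$ & $\Theta\big(n^{(6+\eta)/4}\big)$\\
\bottomrule
\end{tabular}
\caption{Neutral tax-free settlements in large markets with limiting slope $A>0$. With an unrestricted account, risk $O(\sqrt n)$ gives gain zero in every row.}
\label{tab:rates}
\end{table}

For example, with the triangular prior $\eta=2$, no neutral tax-free settlement with risk $o(n)$ asymptotically removes more than half of the largest gain.

\section{Conclusion}

In our model with bounded demands, the gain from under-reporting can be made arbitrarily small by a neutral settlement that taxes no honest type. For uniform demands, and for priors that are thinner near the ceiling, a polynomially small gain then requires honest bills that fluctuate by more than the turnover of the market. Within these assumptions no other scoring rule or payment rule avoids this. An operator who wants moderate risk needs a large outside account, a constant spread across honest types, or more information.

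Several questions remain open. The lower bounds use independent demands and Gaussian errors. They remain valid if over-reports are allowed, but our constructions deter only under-reports. We have not found the constant in Theorem~\ref{thm:uniform} when $K$ and $L$ are comparable, or when $T>0$ and $K$ dominates. Finally, our results concern deviations from truthful play and do not describe the other equilibria of these settlements.

\end{document}
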